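# What Cannot Be Selected: Tuning the Block-Diagonal Weight Is Undecidable When Multiplicative Affinity Fusion Runs to Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2021) segment motions by factoring several affinity matrices into a shared mask and model-specific magnitudes. A weight $\alpha_2$, chosen by grid search, pushes the mask toward block-diagonal form. We show that the best error attainable by tuning this weight cannot be computed in general. We take affinity matrices as the input and run their algorithm from its own initialization, in exact arithmetic, with no iteration limit or stopping tolerance. We use two motions, one fixed and very large number of points, and specially chosen fixed values of the other hyperparameters. It is then undecidable whether some $\alpha_2\in[0.001,0.05]$ gives error 0%, or every such value gives error 50%. The hard inputs differ from each other in a single rational number. In the same setting, at another fixed number of points, the error functions have infinite pseudo-dimension. Neither phenomenon occurs with a fixed iteration budget and semialgebraic rounding.

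## Introduction

Motion segmentation groups tracked points according to the moving object they belong to. Since no single geometric model suits every scene, successful methods fuse the affinities of several models (Xu, Cheong, and Li 2018). Jiang et al. (2021) do so with a multiplicative decomposition (Yang et al. 2019) and a block-diagonal regularizer (Lu et al. 2019). Building on Yang et al. (2020), they prove under an eigengap condition that their solver converges to a critical point. They also report that the error is sensitive to the regularization weight $\alpha_2$, and suggest that each clip may need its own hyperparameters. We ask how far such tuning can improve the result.

Earlier work on this kind of question follows three directions.

The first bounds the number of examples needed for tuning. Balcan et al. (2017) obtain pseudo-dimensions $\Theta(\log N)$ and $\Theta(N)$ for linkage families on $N$ points. Finite bounds also hold for piecewise polynomial objectives and, more generally, semialgebraic ones, provided they are optimized exactly (Balcan, Nguyen, and Sharma 2025; Le, Nguyen, and Nguyen 2026).

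The second studies the cost of tuning. The closest result to ours is due to Sharma (2026). He proves that it is NP-hard to decide whether some exponent makes power-mean linkage return a prescribed bipartition.

The third treats an iteration as a computer. Predicting the outcome of $k$-means is PSPACE-complete (Roughgarden and Wang 2016), and piecewise affine maps can simulate Turing machines (Koiran, Cosnard, and Garzon 1994). Boche, Pohl, and Poor (2025) study computability limits of block coordinate methods.

These results leave the fusion solver open. Its objective is a polynomial on a semialgebraic set, so first-order questions about its minimizers and critical points are decidable (Tarski 1951). Its iteration is a prescribed descent method, so we cannot design the map freely. The remaining question is which critical point the solver selects as $\alpha_2$ varies. We show that this selection can encode Hilbert's tenth problem.

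Our contributions are as follows. They concern exact, untruncated runs on affinity matrices, with two motions and the hyperparameters in Eq. (3).

- We make the solver execute any straight-line integer program with addition, truncated subtraction, multiplication and integer square roots. One input is read from an affinity value and a second, sufficiently large one from $\alpha_2$ (Theorem 1).
- We prove that tuning $\alpha_2$ is undecidable at one fixed input size, with an error gap of 0% against 50% (Theorem 2). To our knowledge, the strongest earlier bound for one-parameter tuning of a clustering method was NP-hardness, with growing input size.
- We prove that, at one fixed input size, no number of labeled examples gives a distribution-free guarantee of near-optimal tuning (Theorem 3).

Some ingredients are borrowed. Unpacking one parameter into the unknowns of a Diophantine equation goes back to Richardson (1968). Shattering by Kronecker's theorem appears in Sontag (1992). Diagonalizing Cayley graphs by characters is classical (Lovász 1975). The new step is to obtain arithmetic from the multiplicative update itself.

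## Methodology

We first state the tuning problem. We then define a simple machine and encode it in an affinity matrix.

### The Fusion Model and Its Output

Given affinities $A^{(1)},\dots,A^{(V)}\in\mathbb R^{N\times N}$, Jiang et al. minimize

$$\frac12\sum_v\|A^{(v)}-S\odot G^{(v)}\|_F^2+\frac{\alpha_1}{2}\sum_v\|G^{(v)}\|_F^2+\alpha_2\langle L_S,U\rangle,\tag{1}$$

where $L_S=\mathrm{diag}(S\mathbf 1)-S$. The mask $S$ is symmetric with entries in $[0,S_{max}]$. The off-diagonal entries of $G^{(v)}$ are at least $G_{min}$. Both have zero diagonal. Finally, $0\preceq U\preceq I$ and $\mathrm{tr}\,U=k$.

Their Algorithm 1, which we call *the solver*, starts from $S_0=\mathbf 1\mathbf 1^\top-I$ and $U_0=I$. Iteration $t$ computes $G_t^{(v)}$, $S_t$ and $U_t$ in this order, each by exact minimization. For $k=2$ and a connected mask, their Eq. (14) selects

$$U_t=\frac1N\mathbf 1\mathbf 1^\top+\frac{P_t}{\operatorname{rank}P_t},\tag{2}$$

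where $P_t$ projects onto the eigenspace of the smallest positive eigenvalue of $L_{S_t}$. Their auxiliary weight $\alpha_3$ does not enter this formula. Their printed Eq. (12) omits the terms $G_{ji}^{(v)2}$ from a denominator, so we use the exact minimizer of their subproblem (9).

Labels come from spectral clustering of the symmetrized consensus matrix $\sum_vS_t\odot G_t^{(v)}$. If the resulting partition is the same for all large $t$, we call it the *output*. Its *error* is the fraction of misclustered points.

Throughout, the three views are one symmetric matrix $A$, and

$$V=3,\quad k=2,\quad\alpha_1=3,\quad S_{max}=1,\quad G_{min}=\frac{a_0}{32},\quad a_0=\frac1{10\sqrt N}.\tag{3}$$

The weight $\alpha_2$ ranges over $\mathcal I=[0.001,0.05]$, the interval spanned by the grid of Jiang et al. We write $\alpha_2=0.015(1+\delta)$, so that $1/15\le1+\delta\le10/3$.

### Phase Machines

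Let $\mathrm{clip}$ denote projection onto $[0,1]$. For $c\ge0$ and $s\in[0,1]$, put

$$\varphi_c(s)=\mathrm{clip}(w-cw^2),\qquad w=\min\{s+3/s,\,32\},\tag{4}$$

with $w=32$ at $s=0$. This map has three basic properties.

- **(P1)** $\varphi_c\equiv1$ if $c\le1/40$, and $\varphi_c\equiv0$ if $c\ge1/4$.
- **(P2)** $\varphi_c(1)=1$ if $c\le3/16$, and $\varphi_c(0)=0$ if $c\ge1/32$.
- **(P3)** If $c>3/16$, every orbit reaches $0$ in finitely many steps.

The first two follow from $w\in[4,32]$ and concavity in $w$. For (P3), the next value is $0$ when $w=32$. Otherwise

$$w-cw^2-s=w^2\Big(\frac{3s}{(s^2+3)^2}-c\Big)\le-16\Big(c-\frac3{16}\Big).$$

**Definition 1 (Phase machine).** A phase machine has phases $0,\dots,R$ with rational offsets $h_j\ge0$, and finitely many registers. Register $g$ has a rational weight $\mu_g>0$, a rational *stretch* $c_{g,j}\in[0,1]$ for each phase $j$, and a value $s_g$ that is initially $0$. The level of phase $j$ is

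$$\Lambda_j=h_j+\sum_g\mu_gc_{g,j}s_g.$$

In one step, the machine finds the set $J$ of phases of least level. It then sets $s_g\leftarrow\varphi_{(1+\delta)\bar c_g}(s_g)$ for every $g$, where $\bar c_g$ is the average of $c_{g,j}$ over $j\in J$.

One register is *marked* with a number $\rho\in(1,1.01)$. For this register, the subscript of $\varphi$ is multiplied by $\rho^2$ and the cap $32$ becomes $32/\rho$. Three other registers $X,Y,Z$, with weights $1,2,2$, hold the answer. Every register except $X$ has some positive stretch.

The changed cap affects neither (P1) nor the values of $\varphi_c$ on $[2/5,1]$. These are the only facts we use about the marked register.

### Affinity Construction from a Phase Machine

Let $q$ be a common denominator of all stretches. The points are the vectors of $\mathbb F_2^D$, so $N=2^D$. The coordinates consist of $q$ *phase bits* for each phase, two *output bits* named $+$ and $-$, and $\tau$ *tag bits*. The affinity $A_{ij}$ depends only on the difference $i+j$. It vanishes except on the following differences.

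1. All nonzero vectors supported on the tag bits have affinity $1$.
2. For each bit of phase $j$, take $H+Mh_j$ vectors whose only nonzero non-tag coordinate is that bit. They have affinity $1$.
3. For each output bit, take $2H$ vectors in the same way. They have affinity $1/3$.
4. For each register $g$, take $M\mu_g$ vectors. Their phase bits run equally often through all patterns with exactly $qc_{g,j}$ ones in each phase $j$. Their output bits are zero, except that $X$ and $Y$ set the bit $+$ and $Z$ sets the bit $-$. They have affinity $a_0$, or $a_0/\rho$ for the marked register.

Choose the positive integer $M$ so that all these counts are attainable. Choose an integer $H\ge M$ with $H>M\Lambda_j$ for every $j$ and all register values in $[0,1]$. Finally, choose $\tau$ so that $2^\tau\ge4H$, $D$ is even, and the vectors in items 2–4 can be given distinct tags. All listed differences are then distinct, and $a_0$ is rational.

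## Optimization

We now follow the solver on this matrix.

### Fix $U$, update $G^{(v)}$ and then $S$

Consider a pair with affinity $a>0$ and current mask value $s$. Its new magnitude in each view is

$$\max\Big\{\frac{sa}{s^2+3},\,G_{min}\Big\}=\frac aw,\qquad w=\min\Big\{s+\frac3s,\,\frac a{G_{min}}\Big\}.$$

Put $\xi=U_{ii}+U_{jj}-2U_{ij}\in[0,2]$. The new mask value minimizes $3(a-s'a/w)^2+\alpha_2\xi s'$ over $[0,1]$, so

$$s'=\mathrm{clip}(w-cw^2),\qquad c=\frac{\alpha_2\xi}{6a^2}.\tag{5}$$

If $a\ge1/3$, then $c\le0.15<3/16$, and the mask stays at $1$ forever. A pair with $a=0$ has mask $0$ from the first iteration on.

If $a=a_0$, then Eq. (5) is $\varphi_c$ with $c=(1+\delta)N\xi/4$. For $a=a_0/\rho$ it is the marked version of this map. In the first iteration $\xi=2$, so $c\ge N/30\ge1/4$, and every pair in item 4 receives mask $0$.

### Fix $S$, update $U$

Suppose all pairs of register $g$ have a common mask value $s_g$. Then the characters $\chi$ of $\mathbb F_2^D$ form an eigenbasis of $L_S$. The eigenvalue of $\chi$ is twice the total mask weight of the differences on which $\chi=-1$.

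The character of a single bit of phase $j$ has eigenvalue $2H+2M\Lambda_j\in[2H,4H)$. Every other nonconstant character has eigenvalue at least $4H$. Indeed, if it involves a tag bit, item 1 contributes $2^\tau$. If it does not, it involves an output bit or two phase bits, and item 3 or item 2 contributes at least $4H$.

Hence $P_t$ projects onto the $q|J|$ single-bit characters of the phases in $J$. On any difference belonging to register $g$, exactly a fraction $\bar c_g$ of these characters equal $-1$. Eq. (2) therefore gives $\xi=4\bar c_g/N$, and Eq. (5) performs one machine step.

### Clustering

Multiply the consensus matrix by $4/3$. Pairs in items 1–3 then have weight equal to their affinity. A pair in item 4 has weight at most $a_0$. Its weight is $0$ if its mask is $0$, and equals its affinity if its current and previous masks are both $1$.

Let $\chi_+$ and $\chi_-$ be the characters of the output bits. Their consensus Laplacian eigenvalues are at most $4H/3+6Ma_0<2H$. Every other nonconstant character has eigenvalue at least $2H$, since it involves a tag bit, involves a phase bit, or equals $\chi_+\chi_-$.

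When the eigenvalues of $\chi_+$ and $\chi_-$ differ, the spectral embedding consists of exactly two points. Clustering returns the sign partition of the character with the smaller eigenvalue. The graph is regular, so normalizing the Laplacian changes nothing. Registers $X,Y$ add to the eigenvalue of $\chi_+$, and $Z$ adds to that of $\chi_-$. Together with induction on $t$, this proves the following lemma.

**Lemma 1 (Realization).** *For every $\alpha_2\in\mathcal I$, iteration $1$ of the solver produces the initial state of the machine, and each later iteration performs one step. Suppose that $s_X=1$ eventually. The output is $\chi_+$ if eventually $(s_Y,s_Z)=(0,1)$. It is $\chi_-$ if eventually $(s_Y,s_Z)=(1,1)$, or if eventually $s_Z=0$.*

The two partitions are balanced and orthogonal, so each has error $1/2$ against the other.

## Convergence and Tuning Analysis

A *root program* is a straight-line program on nonnegative integers with two inputs. It may use constants, addition, multiplication, truncated subtraction $\max\{0,y-y'\}$, and $\lfloor\sqrt y\rfloor$. It *accepts* if its last value is positive.

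Lemma 2 below defines a fixed sequence $\eta_0>\eta_1>\dots>0$ with $\eta_n\le9^{-n}$. For $0<\delta\le\eta_0$, let $n(\delta)$ be the index with $\eta_{n+1}<\delta\le\eta_n$. All three theorems concern exact, untruncated runs under Eq. (3).

**Theorem 1 (Simulation).** *For every root program $\Pi$ there are an integer $N$, a rational $\delta_0>0$, and rational affinity matrices $A_1,A_2,\ldots\in[0,1]^{N\times N}$ with the following properties.*

1. *$A_e$ is computable from $e$, and only one affinity value depends on $e$.*
2. *For every $e\ge1$ and $\alpha_2\in\mathcal I$, the output on $A_e$ exists. It is $\chi_+$ if*
$$0<\delta\le\delta_0,\qquad n(\delta)\ge2e+8,\qquad\Pi\text{ accepts }(e,n(\delta)),$$
*and it is $\chi_-$ otherwise.*
3. *If $0<\delta\le\delta_0$, the solver reaches a fixed point after finitely many iterations.*

Each run in part 3 visits finitely many Laplacians. It therefore satisfies the eigengap hypothesis of Jiang et al. for all sufficiently small $\alpha_3$.

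**Theorem 2 (Tuning is undecidable).** *There are a fixed $N$ and a family $(A_e)$ as in Theorem 1, with ground truth $\chi_+$, for which the following facts hold.*

1. *The least error over $\alpha_2\in\mathcal I$ is $0$ or $1/2$, and no algorithm decides which from $e$. This remains true on the subinterval $0<\delta\le\delta_0$, where every run terminates.*
2. *For every computable $F:\mathbb N\to\mathbb N_{>0}$, some $A_e$ has least error $0$, yet every successful $\alpha_2$ lies within $1/F(e)$ of $0.015$ and needs more than $F(e)$ iterations before the labels settle.*

**Theorem 3 (Tuning is not learnable).** *There are a fixed $N$ and an infinite set of rational $N\times N$ affinity matrices with the following property. Every assignment of $\chi_+$ and $\chi_-$ to finitely many of them is the solver's output for a single $\alpha_2\in\mathcal I$. Thus the error functions have infinite pseudo-dimension.*

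*Consequently, fix $m$, $\varepsilon>0$, and any rule that chooses $\alpha_2\in\mathcal I$ from $m$ independent labeled inputs. There is a distribution on which some $\alpha_2$ has error $0$, while the rule has expected error at least $1/4-\varepsilon$.*

**What remains decidable.** Fix $N$, an iteration count $T$, and a semialgebraic rounding rule defined over $\mathbb Q$. The labels after $T$ iterations are then described by a first-order formula over the reals. So tuning is decidable (Tarski 1951), and the pseudo-dimension is finite (Goldberg and Jerrum 1995). The same argument applies to the best error among global minimizers of Eq. (1). Unbounded running time is therefore necessary for Theorems 2 and 3.

**Scope.** The values of $\alpha_1$, $S_{max}$ and $G_{min}$ in Eq. (3) differ from those in the experiments of Jiang et al., although their convergence theorems cover them. Our $N$ is very large, and the construction uses rule (2) at exactly repeated eigenvalues. We do not claim that the matrices arise from real trajectories. The results do not call the reported benchmark errors into question.

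The proofs are given in the supplementary material below.

## Conclusion

For suitable fixed values of the other hyperparameters, the best error that exact, untruncated multiplicative affinity fusion can reach by tuning $\alpha_2$ is not computable. No computable grid resolution or iteration budget always attains it. Nor can a near-optimal weight be learned from a distribution-independent number of examples. A general tuning guarantee must therefore use something beyond convergence, such as an iteration budget, a finite grid, or restrictions on the inputs or hyperparameters.

## Supplementary Material

### Clocks and Timers

A *clock* turns a small real number into an integer by escaping from an unstable fixed point. Define

$$d_0(\eta)=\varphi_{7(1+\eta)/32}(1),\qquad d_{t+1}(\eta)=\varphi_{24(1+\eta)/169}(d_t(\eta)).$$

**Lemma 2 (Clock).** *If $-1<\eta\le0$, then $d_t\ge1/2$ for all $t$. Moreover, there are computable numbers $1/35=\eta_0>\eta_1>\cdots>0$ such that, for $\eta\in(\eta_{n+1},\eta_n]$, the first index with $d_t<2/5$ is $t=n+1$. They satisfy*

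$$\eta_n\le9^{-n}/35,\qquad\eta_n-\eta_{n+1}\ge24^{-n-2}.$$

*Proof.* We have $d_0=\mathrm{clip}(1/2-7\eta/2)$. Put $f(s,\eta)=w-\frac{24}{169}(1+\eta)w^2$ with $w=s+3/s$. For $s\in[1/2,1]$ we have $w\in[4,13/2]$. If $\eta\le0$, concavity in $w$ gives $f\ge1/2$, which proves the first claim.

On $[2/5,1/2]\times[0,1/35]$,

$$\partial_sf=\Big(\frac3{s^2}-1\Big)\Big(\frac{48}{169}(1+\eta)w-1\Big)\in[9,24],\qquad-9\le\partial_\eta f<0.$$

Also $f(1/2,0)=1/2$ and $f(2/5,\eta)<0$.

We show by induction that $d_t$ decreases from $1/2$ to $2/5$ on $[0,\eta_t]$, with absolute slope between $\frac72 9^t$ and $4\cdot24^t-\frac12$. This holds for $t=0$. Given it for $t$, the function $f(d_t(\eta),\eta)$ decreases on $[0,\eta_t]$ from $1/2$ to a negative value. By the chain rule it satisfies the slope bounds for $t+1$. Let $\eta_{t+1}$ be the point where it equals $2/5$.

The lower slope bound gives $\eta_t\le9^{-t}/35$. The upper bound gives $\eta_t-\eta_{t+1}\ge\frac25/(4\cdot24^{t+1})\ge24^{-t-2}$. Each $\eta_t$ is an effectively specified real algebraic number. ∎

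A *timer* drifts away from the neutral fixed point $s=1$ of $\varphi_{3/16}$. Let $\sigma_0=1$ and $\sigma_{m+1}=\varphi_{3(1+\delta)/16}(\sigma_m)$.

**Lemma 3 (Timer).** *Let $p(m)=\frac{81}4m^2+9m$. There is an absolute constant $C$ such that, if $\delta>0$ and $C\delta(m+1)^2\le1$, then*

$$\big|\sigma_m-\sigma_{m+1}-3\delta-\delta^2p(m)\big|\le C\delta^3(m+1)^4.$$

*Proof.* Put $z_j=1-\sigma_j$. At $s=1-z$ we have $w=4+2z+3z^2+O(z^3)$. For small $z_j\ge0$ and $\delta>0$, clipping is inactive and

$$z_{j+1}=z_j+3\delta+\tfrac94z_j^2+3\delta z_j+O(z_j^3+\delta z_j^2).$$

For large $C$, induction gives $0\le z_j\le4\delta j$ for $j\le m+1$. Summing the recurrence gives $z_m=3\delta m+O(\delta^2(m+1)^3)$. Substituting this into the recurrence at $j=m$ proves the claim. ∎

### Running the Phases in Order

Given a collection of registers and rational constants $\kappa_j$, define

$$E_j=\kappa_j+\sum_g\mu_g(c_{g,j}-c_{g,j+1})s_g\qquad(0\le j<R).\tag{6}$$

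Call a step with $J=\{i,i+1\}$ *mixed*, and count it as a step in phase $i$.

**Lemma 4 (Sequencing).** *One can add registers and choose offsets so that the following holds for all $\alpha_2\in\mathcal I$, with $E_j$ summed over the original registers only. The first step has $J=\{0\}$. After a step in phase $i<R$, the next step has $J=\{i\}$, $\{i,i+1\}$ or $\{i+1\}$ according as $E_i<0$, $E_i=0$ or $E_i>0$. After a step in phase $R$, the next step has $J=\{R\}$.*

*Proof.* Choose a rational $K>200\max|E_j|$, where the maximum is over $j$ and all register values in $[0,1]$. For each phase $j$, add a *latch* of weight $K$ and value $\ell_j$. Its stretch is $1$ before phase $j$, $1/200$ in phase $j$, and $0$ afterward. Choose nonnegative offsets with $h_j-h_{j+1}=\kappa_j-K/200$. Then

$$\Lambda_j-\Lambda_{j+1}=E_j+\frac K{200}\,(\ell_j-1+199\,\ell_{j+1}).\tag{7}$$

Initially all these differences are negative, so $J=\{0\}$.

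We claim inductively that after a step in phase $i$, we have $\ell_j=1$ for $j\le i$ and $\ell_j=0$ for $j>i$. For $j\le i$, the subscript of $\varphi$ is at most $\frac{10}3\cdot\frac1{200}<\frac1{40}$, and (P1) applies. For $j>i$, the previous value was $0$. The subscript is at least $\frac1{15}\cdot\frac12>\frac1{32}$, even in a mixed step, and (P2) applies.

Hence Eq. (7) is positive for $j<i$, negative for $j>i$, and equal to $E_i$ for $j=i$. This determines the next $J$ as stated. ∎

### Proof of Theorem 1

**Step 1: normalize the program.** Call the inputs $y_1,y_2$. Multiply the last value of $\Pi$ by $\max\{0,y_2-2y_1-7\}$, so that acceptance also requires $y_2\ge2y_1+8$. Replace products using $yy'=\frac12((y+y')^2-y^2-y'^2)$, and copy each operand twice before squaring it.

The program now computes $y_3,\dots,y_B$, with $B\ge3$, by instructions of three types:

- (i) $y_b=\max\{0,\omega\}$, where $\omega$ is a rational affine function of earlier values that is an integer on every run;
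- (ii) $y_b=\lfloor\sqrt{y_i}\rfloor$ with $i<b$;
- (iii) $y_b=y_{b-1}^2$, where $y_{b-2}=y_{b-1}$.

All values are bounded by a fixed polynomial in $y_1+y_2$.

**Step 2: represent values by durations.** Take $R=4B+2$. For $1\le b\le B$, *block* $b$ consists of phases $4b-3,\dots,4b$. Its *main phase* $4b$ is meant to last $y_b+1$ steps. Every phase before $R$ that is not a main phase is meant to last one step. Block $b$ then lasts $y_b+4$ steps.

Let $m_i$ count the steps taken since block $i$ began. After $y+1$ steps of main phase $b$ in the intended run,

$$y=m_b-4,\qquad y_i=m_i-m_{i+1}-4\quad(i<b).$$

For instructions (i), (ii) and (iii), respectively, define

$$Q_b=y-\omega+\tfrac12,\qquad Q_b=(y+1)^2-y_i-\tfrac12,\qquad Q_b=y-y_{b-1}^2+\tfrac12.$$

In each case $|Q_b|\ge1/2$, and $Q_b$ first becomes positive at $y=y_b$.

In case (iii), the two preceding blocks have equal length, so

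$$m_{b-2}^2-2m_{b-1}^2+m_b^2=2(y_{b-1}+4)^2.$$

Thus every $Q_b$ is a sum of univariate rational polynomials of degree at most two in $m_1,\dots,m_b$. The polynomials $p(m-1),p(m-2),p(m-3)$ span all polynomials of degree at most two. So there are rational coefficients, depending on $b$, with

$$Q_b=\sum_{i\le b}\sum_{r=1}^3\beta_{i,r}\,p(m_i-r).$$

For $b\ge3$, define the test

$$\Gamma_b=\sum_{i\le b}\sum_{r=1}^3\beta_{i,r}\big(\sigma_{m_i-r}-\sigma_{m_i-r+1}-3\delta\big).\tag{8}$$

Whenever Lemma 3 applies, $\Gamma_b/\delta^2=Q_b+O(\delta(m_1+1)^4)$, with a constant depending only on $\Pi$.

We will have $y_1\le y_2=n(\delta)\le\log_9(1/\delta)$. Until the intended run completes block $B$, the count $m_1$ is therefore bounded by a polynomial in $\log(1/\delta)$. Choose a rational $\delta_0\in(0,10^{-3}]$ so that, for all $0<\delta\le\delta_0$ and all such inputs, Lemma 3 applies throughout and

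$$|\Gamma_b/\delta^2-Q_b|<1/2.\tag{9}$$

Two applications of $\varphi_{1/5}$ send $1$ to $0.8$ and then to $0.4095$. Decrease $\delta_0$ if needed so that two applications of $\varphi_{(1+\delta)/5}$ send $1$ into $(2/5,1/2)$. The constant $\delta_0$ depends only on $\Pi$.

**Step 3: build the registers.** Use the following stretches. Each test $\Gamma_b$ with $b\ge3$ has its own timers and its own gauge. Clock 1 is the marked register.

| Register | Stretch |
|---|---|
| Clock $b\in\{1,2\}$ | $0$ before phase $4b-1$; $7/32$ in phase $4b-1$; $24/169$ in phase $4b$ |
| Timer for test $b$, started in phase $j\ge1$ | $0$ before phase $j$; $3/16$ in phases $j,\dots,4b$ |
| Gauge for test $b$ | $511/16384$ in phases $0,\dots,4b$ |
| $X$ | $0$ throughout |
| $Y$ | $0$ before phase $4B$; $1/5$ in phases $4B$ and $4B+1$; $1/10$ in phase $R$ |
| $Z$ | $0$ in phase $0$; $3/(16(1+\delta_0))$ afterward |

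By (P1), the step in phase $0$ sets every clock, every timer and $X,Y,Z$ to $1$. In the intended run, timers started in the four phases of block $i$ hold $\sigma_{m_i},\dots,\sigma_{m_i-3}$ when they are tested.

For $0<\delta\le\delta_0$, a gauge holds $(1-511\delta)/16$ after every step through phase $4b$. This follows from Eq. (4), because $w=32$ on $[0,1/16]$.

Hence Eq. (8) is a rational affine function of the registers assigned to test $b$. For $b=1,2$, define instead $\Gamma_b=2/5-s$, where $s$ is the value of clock $b$.

We now specify the weights and the remaining stretches. Suppose a register has coefficient $\gamma$ in $\Gamma_b$ and stretch $c\in(0,1)$ in phase $4b$.

- If $\gamma>0$, give it weight $\gamma/c$ and stretch $0$ after phase $4b$.
- If $\gamma<0$, give it weight $-\gamma/(1-c)$ and stretch $1$ after phase $4b$.
- If $\gamma=0$, omit it.

Its contribution to $E_{4b}$ is then $\gamma$ times its value.

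The only other registers whose stretch changes between phases $4b$ and $4b+1$ are timers that start in phase $4b+1$. Choose $\kappa_{4b}$ so that $E_{4b}=\Gamma_b$ whenever those timers hold $1$. For every other $j<R$, choose $\kappa_j$ so large that $E_j$ is always positive.

Apply Lemma 4 and then the affinity construction. This fixes $N$ and every affinity except $a_0/\rho$.

**Step 4: encode $e$.** For $e\ge1$, compute a rational $\rho>1$ such that $\theta=\rho^2-1$ satisfies

$$\eta_{e+1}<\theta<\tfrac12(\eta_e+\eta_{e+1}).$$

Note that $\theta<\eta_1\le1/315$. Let $A_e$ be the resulting matrix. This proves part 1.

Let $0<\delta\le\delta_0$. Clock 1 runs with parameter $\eta=\theta+\delta(1+\theta)<1/35$, and clock 2 runs with parameter $\delta$. Put $y_1=n(\eta)$ and $y_2=n(\delta)$. Since $\eta>\delta$ and $\eta>\eta_{e+1}$, we have $y_1\le y_2$ and $y_1\le e$.

Suppose that $y_1<e$. Then $\eta>\eta_{y_1+1}$, whereas Lemma 2 gives

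$$\theta<\tfrac12(\eta_{y_1+1}+\eta_{y_1+2})\le\eta_{y_1+1}-\tfrac12\,24^{-y_1-3}.$$

It follows that $24^{-y_1-4}<\delta\le9^{-y_2}$, and so $y_2<2y_1+8$.

Thus $y_2\ge2y_1+8$ holds exactly when $y_1=e$ and $y_2\ge2e+8$. Also, $y_2\ge2e+8$ by itself forces $y_1=e$. The normalized program therefore accepts $(y_1,y_2)$ exactly when $n(\delta)\ge2e+8$ and $\Pi$ accepts $(e,n(\delta))$.

**Step 5: follow the run.** In all cases $s_X=1$ from the first step on.

*Case $0<\delta\le\delta_0$.* The step in phase $4b-1$ loads clock $b$ with $d_0$. By Lemmas 2 and 4, main phases $1$ and $2$ last $y_1+1$ and $y_2+1$ steps, provided that mixed steps do not disturb the count.

A mixed step occurs in these phases only when the clock equals $2/5$. Its average stretch then exceeds $1/2$, so the clock moves to $0$, as it would in an ordinary step. Timers about to start have average stretch $3/32$, so they remain at $1$ by (P2). The other registers in the table have equal stretches in the two phases. A mixed step therefore has the same effect as an ordinary step.

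By Eq. (9) and induction over the steps, each later main phase lasts exactly $y_b+1$ steps. The machine then passes through phase $4B+1$ and enters phase $R$.

Register $Y$ receives $y_B+2$ applications of $\varphi_{(1+\delta)/5}$, starting from $1$. There are two possibilities.

- If $y_B=0$, it enters phase $R$ with a value in $(2/5,1/2)$. For $w\in[4,7.9]$ we have $w-(1+\delta)w^2/10>1$. So $Y$ moves to $1$ and stays there.
- If $y_B\ge1$, the third application has $w>5$ and sends $Y$ to $0$. It stays there by (P2).

Register $Z$ stays at $1$ by (P2). By Lemma 1, the output is $\chi_+$ if the normalized program accepts, and $\chi_-$ otherwise.

In phase $R$, all clocks, timers and gauges have stretch $0$ or $1$, so they become constant by (P1). All latches equal $1$. Thus $S_t$ becomes constant, and so do $G_t^{(v)}$ and $U_t$. This proves part 3.

*Case $\delta\le0$.* If the machine reaches phase $8$, clock 2 stays at or above $1/2$ by Lemma 2. So the machine never passes phase $8$. Since $4B\ge12$, register $Y$ stays at $1$. Register $Z$ also stays at $1$, and the output is $\chi_-$.

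*Case $\delta>\delta_0$.* By Lemma 4, the machine leaves phase $0$ after one step and never returns. Register $Z$ then evolves under a fixed $\varphi_c$ with $c>3/16$. It reaches $0$ by (P3) and stays there by (P2). The output is $\chi_-$.

The three cases and Step 4 prove part 2. ∎

### Proof of Theorem 2

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993). For every computably enumerable set $W$ of positive integers, there is an integer polynomial $P$ such that $e\in W$ if and only if $P(e,x)=0$ for some $x\in\mathbb N^r$. Fix an undecidable such $W$.

Put $\mathrm{ex}(n)=n-\lfloor\sqrt n\rfloor^2$. Starting from $n_0=n$, define

$$x_j=\mathrm{ex}\big(\lfloor\sqrt{n_{j-1}}\rfloor\big),\qquad n_j=\mathrm{ex}(n_{j-1})\qquad(1\le j\le r).$$

Every $x\in\mathbb N^r$ arises from arbitrarily large $n$. To see this, set $n_r=0$ and work backward. Choose any integer $u\ge\max\{x_j,n_j\}$ and put $n_{j-1}=(u^2+x_j)^2+n_j$.

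Let $\Pi$ compute $x$ from $n$, evaluate separately the terms of $P(e,x)$ with positive and with negative coefficients, and accept if they cancel. This is a root program, so Theorem 1 applies.

If $e\in W$, then $\Pi$ accepts $(e,n)$ for arbitrarily large $n$. For each sufficiently large such $n$, all $\delta\in(\eta_{n+1},\eta_n]$ give error $0$. If $e\notin W$, every $\alpha_2\in\mathcal I$ gives error $1/2$. This proves part 1.

For $e\in W$, let $n_e^*$ be the least $n$ such that $\Pi$ accepts $(e,n)$. If $n_e^*\le F(e)$ held for all $e\in W$, a finite search would decide $W$. So some $e\in W$ has $n_e^*>F(e)$. For this $e$, every successful weight has $n(\delta)>F(e)$, and hence $0<\delta\le9^{-F(e)}<1/F(e)$. The run spends $n(\delta)+1$ iterations in phase $8$, during which $s_X=s_Y=s_Z=1$ and the labels are $\chi_-$. This proves part 2. ∎

### Proof of Theorem 3

Let $\Pi$ compute $\lfloor\sqrt{4en^2}\rfloor-2\lfloor\sqrt{en^2}\rfloor$. It accepts exactly when the fractional part of $n\sqrt e$ is at least $1/2$. Take the matrices $A_e$ of Theorem 1 with $e$ prime.

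For distinct primes $e_1,\dots,e_\nu$, the numbers $1,\sqrt{e_1},\dots,\sqrt{e_\nu}$ are linearly independent over $\mathbb Q$ (Besicovitch 1940). By Kronecker's theorem, the vectors $(n\sqrt{e_i}\bmod1)_{i\le\nu}$ visit every open box in $[0,1)^\nu$ infinitely often. So every acceptance pattern occurs for arbitrarily large $n$. Choose such an $n$ with $\eta_n\le\delta_0$ and $n\ge2\max_ie_i+8$. Any $\delta\in(\eta_{n+1},\eta_n]$ then produces the prescribed outputs.

For the last claim, assign the ground truths $\chi_\pm$ to these $\nu$ matrices by independent fair coins, and use the uniform distribution on them. For every outcome of the coins, some $\alpha_2$ has error $0$.

The rule sees at most $m$ of the coins. On an unseen input, the solver's output is $\chi_+$ or $\chi_-$ and is independent of that input's coin. Its expected error there is $1/4$. The overall expected error is therefore at least $\frac14(1-m/\nu)$, and some fixed outcome of the coins does at least this badly. Taking $\nu\ge m/(4\varepsilon)$ completes the proof. ∎
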